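# Audited Vickrey Mechanisms for Stochastic Multi-Armed Bandit Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies multi-armed bandit (MAB) mechanisms in which a center repeatedly buys a service from agents with unknown qualities and private costs. The mechanism TSM-R of Ghalme, Jain, Gujar, and Narahari is individually rational and has logarithmic regret. Their incentive guarantee covers myopic agents only, and their bound on the variance in utilities is a constant. We propose an audited Vickrey mechanism, AVM, which improves the regret, incentive, and variance guarantees together. AVM is exactly truthful, in expectation over its own coins, even for agents who know all future service outcomes. It is individually rational on every run, its prices are bounded, and its regret attains the Lai–Robbins constant. After a short learning period, the variance in utilities tends to zero uniformly over all instances. Under a nondegeneracy condition, the variance for the best agent is of order $1/\ln T$. We determine its leading constant along the whole trade-off with logarithmic regret and prove a matching lower bound.

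**Keywords:** Multi-armed Bandit, Mechanism Design, Variance in Utilities

## 1. INTRODUCTION

Suppose that a *center* needs a service in each of $T$ rounds and can buy it from any of $k$ agents. The quality of an agent must be learned by hiring it, and its cost must be elicited through payments. A good *MAB mechanism* should lose little social welfare, make honest bidding optimal, and give the agents predictable earnings.

Existing mechanisms meet these goals only in part. Deterministic truthful mechanisms essentially have to separate exploration from exploitation, which costs worst-case regret of order $T^{2/3}$ [4, 6]. They achieve logarithmic regret if gaps below a known resolution are ignored [15].

Babaioff, Kleinberg, and Slivkins [3] obtain ex-post truthfulness with logarithmic regret by perturbing bids with a small probability. They pay rebates inversely proportional to that probability, so utilities vary widely. Hu and Simchi-Levi [10] recently extended this approach to adversarial rewards, building on the same payments. For procurement, Chen, Feng, and Zhao [5] use bounded prices and obtain either exact truthfulness with regret $\tilde O(T^{2/3})$ or approximate truthfulness with regret $\tilde O(\sqrt T)$.

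Our starting point is the Thompson sampling mechanism TSM-R of Ghalme et al. [8]. It has regret $O(\ln T)$, is ex-post individually rational, and is truthful within each period. Its limiting variance in utilities is at most $M^2/6$ for overlapping reward distributions, where $M$ is the value of a satisfactory service. We pursue three improvements.

**Truthfulness for Foresighted Agents.** Within period truthfulness does not stop an agent from sacrificing one round to gain later. Ghalme et al. accept this notion because ex-post truthfulness appears to force high variance [17], and they leave non-myopic agents to future work. However, the lower bound of [17] concerns black-box reductions. We show that ex-post truthfulness in the sense of [3] is compatible with vanishing variance.

**Vanishing Variance in Utilities.** A better analysis of TSM-R cannot give vanishing variance on all instances. With two agents whose costs differ by more than $M$, TSM-R never hires the expensive one. The price then contains a fresh uniform sample in every round, and its variance is at least $M^2/12$.

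**Exact Constants.** The price of the best agent depends on the quality of the runner-up, and every observation of the runner-up adds to the regret. When the regret is logarithmic, one lost logarithmic factor makes a variance bound vacuous. We therefore seek the exact trade-off.

### 1.1 Contributions

We propose the mechanism *AVM*, which has a parameter $\beta\ge0$, and prove the following:

- (a) Its regret is $O(\ln T)$ on every instance, with the optimal constant when $\beta=0$ (Theorem 1).
- (b) After $O(\ln T\ln\ln T)$ rounds, the variance in every agent's utility is at most $(\ln T)^{-1+o(1)}$, uniformly over instances (Theorem 2).
- (c) On regular instances where the runner-up has quality $\mu_2$ and is hired about $\tau\ln T$ times, the variance for the best agent is $(M^2\mu_2(1-\mu_2)+o(1))/(\tau\ln T)$ (Theorem 3).
- (d) It is ex-post individually rational, and no price exceeds the largest possible cost by more than $o(1)$ (Theorem 4).
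- (e) It is ex-post incentive compatible, separately in every round (Theorem 5).

We complement these results with three lower bounds for truthful mechanisms with bounded prices and logarithmic regret. The constant in (c) cannot be improved on any open set of regular instances (Theorem 6). Truthfulness cannot hold for every outcome of the mechanism's coins (Theorem 7). For $k\ge3$, the worst-case regret must be nearly linear (Theorem 8).

AVM does not use Thompson sampling. Theorem 8 shows that no allocation rule with the customary pair of guarantees, $O(\ln T)$ on each instance and $\tilde O(\sqrt T)$ in the worst case, could take the place of its allocation rule. AVM needs to know $T$, and its regret and variance bounds take effect only for very large $T$. We make no claim about practical horizons.

Two ingredients come from earlier work. The staged sampling plan follows the double explore-then-commit idea of Jin et al. [11]. Removing a bias through a rare, reweighted event is familiar from payment computation [1, 3] and from simulation [16]. Our contribution is a correction of both allocations and payments that stays *small after reweighting*, for every sequence of outcomes.

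## 2. THE MODEL

We use the model of [8]. Each of $k\ge2$ agents has an unknown quality $\mu_i\in[\mu_{\min},1]$ and a private cost $c_i\in[c_{\min},c_{\max}]$, where $0<\mu_{\min}<1$ and $c_{\min}<c_{\max}$. Agent $i$ bids $b_i\in[c_{\min},c_{\max}]$.

The *table* $X\in\{0,1\}^{k\times T}$ records whether agent $i$ would serve satisfactorily in round $t$. In round $t$, the center selects an agent $I_t$, pays it a price $p_t$, and observes only $X_{I_t,t}$. The utility of agent $i$ is $u_{i,t}=\mathbb 1\{I_t=i\}(p_t-c_i)$. Let $\bar u_i=\frac1T\sum_tu_{i,t}$, and let $N_i$ be the number of rounds given to $i$. The mechanism's *seed* $\omega$ is independent of $X$.

The expected welfare from agent $i$ is $R_i=M\mu_i-c_i$. For the analysis, label the agents so that $R_1\ge R_2\ge\dots\ge R_k$, and put $\Delta_i=R_1-R_i$. The regret is $\mathcal R_T=\sum_i\Delta_i\mathbb E[N_i]$.

### 2.1 Some Definitions

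Let $d(x,y)$ be the Kullback–Leibler divergence between Bernoulli laws. For $x\ge0$ and real $y$, put
$$d^+(x,y)=\begin{cases}0&\text{if } y\le x,\\ d(x,y)&\text{if }x<y<1,\\ \infty&\text{otherwise.}\end{cases}$$
This function is nonincreasing in $x$ and nondecreasing in $y$. With $1/\infty=0$, define
$$d_j=d^+(\mu_j,\mu_j+\Delta_j/M),\qquad C^*=\sum_{j:\Delta_j>0}\frac{\Delta_j}{d_j},\qquad \sigma^2=\mu_2(1-\mu_2).$$

DEFINITION 1. *(Regular Instance) An instance is* regular *if $0<\Delta_2<\Delta_j$ for all $j\ge3$, $\mu_2<1$, and $c_1+\Delta_2<c_{\max}$.*

DEFINITION 2. *(Threshold Auction) A* threshold auction *is a deterministic rule for one round in which a winner who lowers its bid still wins, and the winner is paid the supremum of its winning bids in $[c_{\min},c_{\max}]$.*

A threshold auction is truthful, and its price lies between the winner's bid and $c_{\max}$. Hiring a fixed agent at price $c_{\max}$ is an example. The *rent* of an agent in a round is the price minus its bid if it is selected, and zero otherwise. Put $h_i=c_{\max}-b_i$.

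DEFINITION 3. *(Vickrey Auction) For $q\in[0,1]^k$, $V(q)$ is the threshold auction that selects the highest score $Mq_i-b_i$, with ties broken in a fixed order.*

Let $e_i(q)$ indicate that $i$ wins $V(q)$. The margin and the rent of $i$ are
$$g_i(q)=Mq_i-b_i-\max_{j\ne i}(Mq_j-b_j),\qquad r_i(q)=\min\{h_i,\max\{g_i(q),0\}\}.$$
Both are $2M$-Lipschitz in the maximum norm $\|\cdot\|$.

#### 2.1.1 Assumptions in the Model

(1) Statements on regret and variance assume truthful bids and independent entries $X_{i,t}\sim\text{Bernoulli}(\mu_i)$. Variances are taken over both $X$ and $\omega$. The incentive guarantees need no assumption on $X$.

(2) Costs are constant, as in [8]. The opening bid is binding, as in [3, 4, 5], and any later bids are ignored. We return to this point after Theorem 5.

(3) Asymptotic notation refers to $T\to\infty$ with $k,M,\beta,c_{\min},c_{\max}$ fixed. A bound is *uniform* if it does not depend on $(\mu,c)$.

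### 2.2 Game Theoretic Properties

DEFINITION 4. ***(Ex-Post Incentive Compatible (EPIC))*** *A mechanism is* EPIC in every round *if, for every table $X$, round $t$, agent $i$, cost $c_i$, and bids $b_{-i}$, the bid $b_i=c_i$ maximizes $\mathbb E_\omega[u_{i,t}]$.*

Summing over $t$ gives the ex-post truthfulness of [3]. The property also covers agents who discount the future or are unsure of the horizon. The notion used in [8], *within period dominant strategy incentive compatibility* (WP-DSIC), asks that a true bid in round $t$ maximize the utility of round $t$, given the history and the seed.

DEFINITION 5. ***(Ex-Post Individually Rational (EPIR))*** *A mechanism is* EPIR *if a truthful agent has $u_{i,t}\ge0$ for every round, table, seed, and bids of the others.*

We use three standard results.

PROPOSITION 1 ([13, 2]). *Fix the other bids. Let $N(z)$ and $U(z)$ be the expected number of services and the expected total utility of a truthful agent of cost $z$. If truthful bidding is optimal for every cost, then $N$ is nonincreasing and $U(c)=U(c_{\max})+\int_c^{c_{\max}}N(z)\,dz$.*

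PROPOSITION 2 ([9]). *Let $\hat x$ be the average of $s$ independent Bernoulli$(x)$ variables, or of $s$ draws without replacement from a binary population of mean $x$. For $a,L>0$,*
$$\mathbb P(|\hat x-x|>a)\le2e^{-2sa^2},\qquad \mathbb P(s\,d^+(\hat x,x)\ge L)\le e^{-L}.$$

PROPOSITION 3 ([12, 7]). *Fix the bids, and let $\mu,\mu'$ differ only in coordinate $j$. For any event $Q$ determined by the seed and the observed outcomes,*
$$\mathbb E_\mu[N_j]\,d(\mu_j,\mu_j')\ge\mathbb P_\mu(Q)\ln\frac1{\mathbb P_{\mu'}(Q)}-\ln2.$$

Suppose that the regret is $O(\ln T)$ on every instance. Take $Q=\{N_j\le T/2\}$ and, when $d_j<\infty$, let $\mu'_j$ decrease to $\mu_j+\Delta_j/M$. This gives the Lai–Robbins bound
$$\mathbb E[N_j]\ge(1/d_j-o(1))\ln T\quad\text{whenever }\Delta_j>0.\tag{1}$$
Hence no such mechanism has a regret constant below $C^*$.

## 3. PROPOSED MECHANISM: AVM

Consider hiring every agent many times and then running a Vickrey auction on the empirical qualities. This is truthful, but it explores too much. AVM usually inspects only a random subset of the exploration rounds. With a small probability it runs an *audit*, in which it inspects all of them and cancels the expected effect of the shortcut.

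Table 1 lists the parameters. A quantity is *negligible* if it is $O(\Lambda^{-a})$ for every $a>0$.

| Symbol | Value | Role |
|---|---|---|
| $\Lambda,\ \lambda$ | $\ln T,\ \ln\ln T$ | Scales |
| $n,\ m$ | $\lceil\Lambda/\lambda\rceil,\ \lceil\Lambda\lambda\rceil$ | Small and large sample sizes |
| $L$ | $\Lambda+\lambda$ | Evidence needed to discard an agent |
| $\eta$ | $\lambda^2/\sqrt\Lambda$ | Tolerance for sampling error |
| $\gamma$ | $\lambda^{-3}$ | Safety margin |
| $\varepsilon,\ \kappa$ | $\lambda^{-2},\ (1-2\varepsilon)/\varepsilon$ | Probability and weight of an audit |
| $t_0$ | $k(n+2m)$ | Length of the learning period |

Table 1: Notation Table

### 3.1 Staged Allocation Rule

The first $t_0$ rounds have *owners*, assigned cyclically. Each agent owns $n$ rounds of the *warm-up* phase, then $m$ rounds of the *testing* phase, and then $m$ rounds of the *backup* phase. Let $w_j$, $\bar\mu_j$, and $\bar\mu'_j$ be the averages of $X_{j,t}$ over the rounds that $j$ owns in these three phases. They are functions of the table, whether or not the center observes them. Rounds after $t_0$ are called *final*.

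**Warm-up.** Each round goes to its owner at price $c_{\max}$. Order the agents as in $V(w)$. The first is the *leader* $\ell$, and the second is the *challenger*. Define
$$y_j=\frac{\max_l(Mw_l-b_l)+b_j}{M}-2\eta-\gamma,$$
$$n_j^0=\min\big(\{m\}\cup\{s\in\mathbb Z:\ s\ge n,\ s\,d^+(w_j+2\eta,y_j)\ge L\}\big).$$
Put $n_j=\max\{n_j^0,\lceil\beta\Lambda\rceil\}$ for the challenger and $n_j=n_j^0$ for everyone else. Since $y_\ell<w_\ell$, we have $n_\ell=m$.

**Testing.** The center ranks the $m$ testing rounds of each agent uniformly at random, independently across agents. Call these rankings $\pi$. The round of owner $j$ and rank $s$ goes to $j$ if $s\le n_j$, and to the leader otherwise. The selected agent is paid the supremum of the bids with which it would receive that round. This price depends only on $w$, $\pi$, and the bids.

LEMMA 1. *For fixed $X$ and $\pi$, each testing round is a threshold auction.*

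PROOF. The owner $j$ wins exactly when $s\le n_j$. Lowering $b_j$ cannot raise $y_j$ or worsen the position of $j$ in the order, so it cannot reduce $n_j$. Another agent $i$ wins exactly when it is the leader and $s>n_j$. Lowering $b_i$ then preserves the leader and the challenger and raises $y_j$, so it cannot increase $n_j$. □

Let $\hat\mu_j(s)$ be the average of $X_{j,t}$ over the testing rounds of $j$ with rank at most $s$. Put $\tilde\mu_j=\hat\mu_j(n_j)$. There are two kinds of *alarm*:

- An *early alarm* occurs if $\|\hat\mu(n)-w\|>\eta$. This event does not depend on the bids.
- A *late alarm* occurs if there is no early alarm but $\|\tilde\mu-w\|>2\eta$.

**Normal rule.** If there is no alarm, run $V(w)$ in each backup round and $V(\tilde\mu)$ in each final round. If there is an alarm, give each backup round to its owner at price $c_{\max}$, and run $V(\bar\mu')$ in each final round.

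Put $\delta=4ke^{-\lambda^3/2}$, which is negligible, and $\delta'=k/(T\Lambda)$.

LEMMA 2. *Fix any table and any bids. There are events $G$ and $H$, determined by $\pi$, with $\mathbb P_\pi(G^c)\le\delta$ and $\mathbb P_\pi(H^c)\le\delta'$, such that:*

1. *On $G$, there is no late alarm and $\|\tilde\mu-\bar\mu\|\le\eta/2$.*
2. *On $H$, if there is no alarm, then $V(\tilde\mu)$ and $V(\bar\mu)$ have the same winner, and for all $i$,*
$$|r_i(\tilde\mu)-r_i(\bar\mu)|\le\frac{2\|\tilde\mu-\bar\mu\|}{\gamma}\,r_i(\bar\mu).$$

PROOF. Let $G$ be the event that $|\hat\mu_j(s)-\bar\mu_j|\le\eta/2$ for all $j$ and $s\in\{n,n_j\}$. Let $H$ be the event that $n_jd^+(\tilde\mu_j,\bar\mu_j)<L$ for all $j$. The sizes $n_j$ do not depend on $\pi$, and $n\eta^2\ge\lambda^3$. Proposition 2 therefore gives both probability bounds. Part 1 follows from the triangle inequality.

For part 2, an agent with $n_j=m$ has the same score in both auctions. Suppose instead that $n_j<m$. Then $n_jd^+(w_j+2\eta,y_j)\ge L$. As there is no alarm, $\tilde\mu_j\le w_j+2\eta<y_j$. Also $\bar\mu_j<y_j$, since otherwise monotonicity of $d^+$ would give $n_jd^+(\tilde\mu_j,\bar\mu_j)\ge L$. So in both auctions the score of $j$ is less than
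$$My_j-b_j=M(w_\ell-2\eta-\gamma)-b_\ell\le M\bar\mu_\ell-b_\ell-M\gamma.$$

Thus every agent with $n_j<m$ trails the leader by more than $M\gamma$ in both auctions. The winners therefore coincide. The winner's margins $g=g_i(\bar\mu)$ and $g'=g_i(\tilde\mu)$ are either equal or both greater than $M\gamma$. In the second case, concavity of $x\mapsto\min\{h_i,x\}$ gives
$$|\min\{h_i,g'\}-\min\{h_i,g\}|\le\min\{h_i,g\}\,\frac{|g'-g|}{g}.$$
The claim follows from $|g'-g|\le2M\|\tilde\mu-\bar\mu\|$. All other agents have zero rent in both auctions. □

The error in part 2 is proportional to the rent itself. This lets an audit recover an overpayment without paying an agent less than its bid.

### 3.2 MAB Mechanism: AVM

We compare the normal rule with a rule that is truthful but uses entries the center may not have seen.

**Ideal rule.** If there is no early alarm, run $V(w)$ in each backup round and $V(\bar\mu)$ in each final round. After an early alarm, act as the normal rule does.

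For a backup or final round $t$, with the table and the bids fixed, define
$$D^e_{i,t}=\mathbb P_\pi(\text{ideal rule selects }i)-\mathbb P_\pi(\text{normal rule selects }i),$$
$$D^r_{i,t}=\mathbb E_\pi[\text{ideal rent of }i]-\mathbb E_\pi[\text{normal rent of }i].$$

**Reference lottery.** In a backup round, hire a uniformly random agent at price $c_{\max}$. In a final round, do the same with probability $1/T$, and otherwise run $V(\bar\mu)$ or $V(\bar\mu')$ with equal probability. Let $a_{i,t}$ and $A_{i,t}$ be the selection probability and the expected rent of $i$ in this lottery.

**Corrected lottery.** Select agent $i$ with probability $a_{i,t}+\kappa D^e_{i,t}$, and pay it
$$b_i+\frac{A_{i,t}+\kappa D^r_{i,t}}{a_{i,t}+\kappa D^e_{i,t}}.\tag{2}$$

---

**Algorithm 1: MECHANISM AVM**

**Input:** Horizon $T$, bids $b$, parameter $\beta\ge0$.

**Initialize:** Draw $\pi$ and, independently, one of the three modes below.

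**Warm-up:** Hire each owner at price $c_{\max}$.

**Allocate and pay** according to the mode:

| Mode | Probability | Testing rounds | Backup rounds | Final rounds |
|---|---|---|---|---|
| Normal | $1-2\varepsilon$ | As in Section 3.1 | Normal rule | Normal rule |
| Audit 1 | $\varepsilon$ | Owner at $c_{\max}$ | Corrected lottery | $V(\bar\mu)$ |
| Audit 2 | $\varepsilon$ | Owner at $c_{\max}$ | Owner at $c_{\max}$ | Corrected lottery |

---

Every step uses only observed data. The corrected lottery of a backup round depends on the owners' warm-up and testing entries, which Audit 1 has seen. That of a final round also depends on the owners' backup entries, which Audit 2 has seen. The averages over $\pi$ are finite sums and do not involve $\mu$.

LEMMA 3. *There is $\zeta=O(\lambda^7/\sqrt\Lambda)$, depending only on $k$ and $T$, such that for all tables, bids, agents, and backup or final rounds,*
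$$\kappa|D^e_{i,t}|\le\zeta a_{i,t},\qquad\kappa|D^r_{i,t}|\le\zeta A_{i,t}.$$

PROOF. Rents under the normal and ideal rules lie in $[0,h_i]$. In a backup round, the rules differ only after a late alarm. Hence $|D^e_{i,t}|\le\delta$ and $|D^r_{i,t}|\le\delta h_i$, while $a_{i,t}=1/k$ and $A_{i,t}=h_i/k$.

In a final round, write $e=e_i(\bar\mu)+e_i(\bar\mu')$ and $r=r_i(\bar\mu)+r_i(\bar\mu')$. There are four cases.

- After an early alarm, the rules agree.
- After a late alarm, which has probability at most $\delta$, they run $V(\bar\mu)$ and $V(\bar\mu')$. The selection indicators differ by at most $e$, and the rents by at most $r$.
- With no alarm and outside $H$, which has probability at most $\delta'$, the differences are at most $1$ and $h_i$.
- With no alarm and on $H$, part 2 of Lemma 2 applies.

Part 1 of Lemma 2 gives $\mathbb E_\pi\|\tilde\mu-\bar\mu\|\le\eta/2+\delta$. Therefore
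$$|D^e_{i,t}|\le\delta e+\delta',\qquad|D^r_{i,t}|\le\Big(\delta+\frac{\eta+2\delta}{\gamma}\Big)r+\delta'h_i.$$
On the other hand, $a_{i,t}\ge e/4+1/(kT)$ and $A_{i,t}\ge r/4+h_i/(kT)$. So we may take
$$\zeta=\kappa\max\Big\{k\delta,\ 4\delta+\frac{4(\eta+2\delta)}\gamma,\ kT\delta'\Big\}=O(\lambda^7/\sqrt\Lambda).\qquad\square$$

From now on, $T$ is large enough that $\varepsilon<1/2$, $\zeta\le1/2$, $t_0<T$, and $\max\{n,\lceil\beta\Lambda\rceil\}\le m$. For the finitely many smaller horizons, AVM hires the agents in turn at price $c_{\max}$, which is EPIC and EPIR.

Since $\sum_iD^e_{i,t}=0$, Lemma 3 shows that the corrected lottery is a probability distribution. Call a final round *stray* if the selected agent wins neither $V(\bar\mu)$ nor $V(\bar\mu')$. For every table, Lemmas 2 and 3 give
$$\mathbb P(\text{round }t\text{ is stray})\le\begin{cases}\delta'&\text{in the normal mode,}\\0&\text{in Audit 1,}\\2/T&\text{in Audit 2.}\end{cases}\tag{3}$$

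Now let the table be random. In rank order, the testing entries of agent $j$ are independent Bernoulli$(\mu_j)$ variables. They are independent of $w$, and hence of $n_j$.

Let $\mathcal E$ be the event that $w$, $\hat\mu(n)$, $\tilde\mu$, $\bar\mu$, and $\bar\mu'$ all lie within $\eta/2$ of $\mu$. It is independent of the mode. By Proposition 2, $\mathbb P(\mathcal E^c)\le10ke^{-\lambda^3/2}$, which is uniformly negligible. No alarm occurs on $\mathcal E$. For a regular instance, put
$$\tau=\max\{\beta,1/d_2\}.$$

THEOREM 1. *On every instance, $\mathcal R_T\le(C^*+\beta\Delta_2+o(1))\ln T$. On a regular instance,*
$$\mathcal R_T=\big(C^*+\Delta_2(\tau-1/d_2)+o(1)\big)\ln T.$$
*Uniformly over instances, $\mathcal R_T=O(T/\sqrt{\ln T\ln\ln T})$.*

PROOF. Fix an instance. The warm-up contributes $O(n)=o(\Lambda)$. A suboptimal agent wins $V(\bar\mu)$ or $V(\bar\mu')$ with probability $e^{-\Omega(m)}=o(1/T)$. With (3), the final rounds thus contribute $O(1)$. Testing and backup rounds in an audit or outside $\mathcal E$ contribute $O((\varepsilon+\mathbb P(\mathcal E^c))m)=o(\Lambda)$.

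It remains to count testing and backup rounds in the normal mode on $\mathcal E$. Suppose that $\|w-\mu\|\le\eta/2$ and $T$ is large. Then the leader is optimal, the challenger has gap $\Delta_2$, and
$$w_j+2\eta=\mu_j+O(\gamma),\qquad y_j=\mu_j+\Delta_j/M+O(\gamma).\tag{4}$$
As a map into $[0,\infty]$, $d^+$ is continuous at every point with $y>x$. Since $n=o(\Lambda)$ and $\Lambda=o(m)$, every suboptimal $j$ has $n_j^0=(1/d_j+o(1))\Lambda$. Such an agent receives $n_j$ testing rounds and no backup round. Summing $\Delta_jn_j$ proves the first two claims.

For the last claim, the winner of $V(q)$ has gap at most $2M\|q-\mu\|$. For $q\in\{\bar\mu,\bar\mu'\}$ we have $\mathbb E\|q-\mu\|\le\sqrt{k/m}$. By (3), the regret is uniformly $O(t_0+T/\sqrt m)$. □

We next bound the variance. Note that $r_i(\mu)$ is the utility that agent $i$ would get from a Vickrey auction with known qualities.

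THEOREM 2. *Uniformly over instances, agents $i$, and rounds $t>t_0$,*
$$\mathrm{var}(u_{i,t})\le\mathbb E\big[(u_{i,t}-r_i(\mu))^2\big]=O\Big(\frac{(\ln\ln T)^{14}}{\ln T}\Big).$$

PROOF. By Lemma 3 and $A_{i,t}\le h_ia_{i,t}$, every rent lies in $[0,3h_i]$. At a negligible cost, we may therefore assume that $\mathcal E$ holds and that round $t$ is not stray. Then $|r_i(q)-r_i(\mu)|\le M\eta$ for $q\in\{\tilde\mu,\bar\mu,\bar\mu'\}$. In the normal mode and in Audit 1, $u_{i,t}$ is one of these rents.

In Audit 2, suppose first that $i$ is not selected. Then $i$ loses $V(\bar\mu)$ or $V(\bar\mu')$. Hence $r_i(\mu)\le M\eta$, while $u_{i,t}=0$.

Suppose next that $i$ is selected. With $e$ and $r$ as in Lemma 3, we have $e\ge1$ and
$$u_{i,t}=(1+O(\zeta))\frac{A_{i,t}}{a_{i,t}}=\frac re+O(\zeta+1/T).$$
Here $r/e$ is the average rent of $i$ over the auctions that it wins, so it is within $M\eta$ of $r_i(\mu)$.

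In all cases, $|u_{i,t}-r_i(\mu)|=O(\lambda^7/\sqrt\Lambda)$. □

THEOREM 3. *On a regular instance with $\tau>0$, for all $t>t_0$,*
$$\mathrm{var}(u_{1,t})=\frac{M^2\mu_2(1-\mu_2)+o(1)}{\tau\ln T},$$
*where the error term does not depend on $t$. The same formula holds for $\mathrm{var}(\bar u_1)$. For $i\ne1$ and $t>t_0$, $\mathrm{var}(u_{i,t})=O(1/T)$.*

PROOF. The last claim holds because a suboptimal agent receives a final round with probability $O(1/T)$. For agent 1, put $\nu=\lceil\tau\Lambda\rceil$ and
$$Y=\Delta_2+M(\bar\mu_1-\mu_1)-M(\hat\mu_2(\nu)-\mu_2).$$
Then $\mathbb E[Y]=\Delta_2$ and $\mathrm{var}(Y)=M^2\sigma^2/\nu+O(1/m)$. It suffices to prove
$$\mathbb E[(u_{1,t}-Y)^2]=O\big(1/(\lambda\Lambda)\big).\tag{5}$$
Indeed, $Y$ does not depend on $t$. The triangle inequality in $L^2$ then gives (5) for $\bar u_1$ too, because the first $t_0$ rounds change the average by $O(t_0/T)$.

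*Step 1: the normal mode.* Let $U$ be the rent of agent 1 in a final round under the normal rule. Suppose that $\|w-\mu\|\le\eta/2$ and $T$ is large. Then agent 1 is the leader and agent 2 is the challenger.

If $d_2<\infty$, then (4) and smoothness of $d$ give $n_2^0=\Lambda/d_2+O(\gamma\Lambda)$. If $d_2=\infty$, then $\beta>0$ and $n_2^0=o(\Lambda)$, so $n_2=\nu$. In either case, $n_2=\nu+O(\gamma\Lambda)$. Since $n_2$ is a function of $w$,
$$\mathbb E\big[(\hat\mu_2(n_2)-\hat\mu_2(\nu))^2\mid w\big]=\sigma^2\Big|\frac1{n_2}-\frac1\nu\Big|=O(\gamma/\Lambda).$$
On $\mathcal E$, regularity implies that agents 1 and 2 come first and second in $V(\tilde\mu)$, and that the price is below $c_{\max}$. There $U-Y=M(\hat\mu_2(\nu)-\hat\mu_2(n_2))$. Hence $\mathbb E[(U-Y)^2]=O(\gamma/\Lambda)$.

*Step 2: the size of the correction.* Let $U^*$ be the rent of agent 1 under the ideal rule. A uniformly random subset has an unbiased average, so
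$$\bar Y:=\mathbb E_\pi[Y]=\Delta_2+M(\bar\mu_1-\mu_1)-M(\bar\mu_2-\mu_2).$$
On $\mathcal E$ we have $U^*=r_1(\bar\mu)=\bar Y$, so $\mathbb E[(U^*-\bar Y)^2]$ is negligible. Moreover,
$$D^r_{1,t}=\mathbb E_\pi[U^*-U]=\mathbb E_\pi\big[(U^*-\bar Y)+(Y-U)\big].$$
Jensen's inequality and Step 1 give $\mathbb E[(D^r_{1,t})^2]=O(\gamma/\Lambda)$.

*Step 3: the audits.* Since $r_1(\mu)=\Delta_2$, both $r_1(\bar\mu)$ and $r_1(\bar\mu')$ have mean squared distance $O(1/m)$ from $\Delta_2$. In Audit 1, $u_{1,t}=r_1(\bar\mu)$. In Audit 2 on $\mathcal E$, agent 1 wins both auctions. By (3), it is selected with probability $1-O(1/T)$, and then (2) gives
$$u_{1,t}=\tfrac12\big(r_1(\bar\mu)+r_1(\bar\mu')\big)+\kappa D^r_{1,t}+O(1/T).$$
Conditional on either audit, we therefore have
$$\mathbb E[(u_{1,t}-Y)^2]=O(1/\Lambda+\kappa^2\gamma/\Lambda)=O(\lambda/\Lambda).$$
The audits have total probability $2\lambda^{-2}$. Together with Step 1, this proves (5). □

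**Note:** For $\beta=0$ and $d_2<\infty$, AVM has regret $(C^*+o(1))\ln T$ and variance $(M^2\sigma^2d_2+o(1))/\ln T$. Any $\beta>0$ gives variance $O(1/\ln T)$ on every regular instance, including those where the runner-up could not be best at any quality.

We now turn to the game theoretic properties.

THEOREM 4. *AVM is EPIR. On every run,*
$$b_{I_t}\le p_t\le c_{\max}+4\zeta(c_{\max}-c_{\min}).$$

PROOF. Outside the corrected lottery, every price lies in $[b_{I_t},c_{\max}]$. By Lemma 3, the fraction in (2) is nonnegative and at most
$$\frac{1+\zeta}{1-\zeta}\cdot\frac{A_{i,t}}{a_{i,t}}\le(1+4\zeta)h_i.\qquad\square$$

THEOREM 5. *AVM is EPIC in every round. It is also WP-DSIC.*

PROOF. Fix the table. Given the mode and $\pi$, each warm-up or testing round is a threshold auction, by Lemma 1. So truthful bidding is optimal for these rounds.

Consider a backup or final round $t$, with arbitrary bids. Let $x^{\rm n}_i$ and $x^*_i$ be the selection probabilities of $i$ under the normal and ideal rules. Exactly one audit runs the corrected lottery in round $t$. The other runs a fixed threshold auction, with selection indicator $x^\circ_i$. As $\varepsilon\kappa=1-2\varepsilon$, AVM selects $i$ with probability
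$$(1-2\varepsilon)x^{\rm n}_i+\varepsilon(a_{i,t}+\kappa D^e_{i,t})+\varepsilon x^\circ_i=(1-2\varepsilon)x^*_i+\varepsilon a_{i,t}+\varepsilon x^\circ_i.$$
The expected rent in the corrected lottery is $A_{i,t}+\kappa D^r_{i,t}$, so the same identity holds for expected rents.

Expected utility is the expected rent plus $b_i-c_i$ times the selection probability. For every cost and all bids, it therefore equals the expected utility in a mixture of the ideal rule, the reference lottery, and the fixed auction.

The early alarm and the vectors $w,\bar\mu,\bar\mu'$ do not depend on the bids. The mixture is thus a lottery over threshold auctions whose weights do not depend on the bids. Hence $b_i=c_i$ maximizes $\mathbb E_\omega[u_{i,t}]$.

Finally, round 1 ignores the bids, and no later round reads a new bid. A bid made in round $t$ never affects $u_{i,t}$, so WP-DSIC holds trivially. □

**Note:** One may want individual rationality even for an agent who corrects a false opening bid. For this, treat each price as an offer. If the selected agent's current bid exceeds it, give that round and all later rounds to another agent at price $c_{\max}$. This variant is WP-DSIC and EPIR after every history, and it coincides with AVM when bids are constant. For the variant, we claim EPIC only among constant bids.

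## 4. ADDITIONAL INSIGHTS THROUGH LOWER BOUNDS

Call a family of mechanisms, one for each $T$, *admissible* if:

- it is EPIR, and its prices are bounded independently of $T$;
- for every $\mu$, truthful bidding maximizes expected total utility;
- its regret is $O(\ln T)$ on every instance.

AVM is admissible. In any admissible family, truthful utilities satisfy $0\le u_{i,t}\le B$ for some constant $B$. Write $f_T(\mu)=\mathbb E[\bar u_1]$, and let $\rho_T$ be the worst-case regret divided by $T$.

LEMMA 4. *Suppose that $v=c_1+\Delta_2$ lies in $(c_1,c_{\max})$. For an admissible family, $f_T(\mu)\to\Delta_2$. If $\rho_T\le1/2$, then*
$$|f_T(\mu)-\Delta_2|\le C\rho_T\ln(1/\rho_T),$$
*where $C$ depends only on $B$, the cost range, and a positive lower bound on $c_{\max}-v$.*

PROOF. Let $x(z)=\mathbb E[N_1]/T$ when the cost of agent 1 is changed to $z$. Proposition 1 gives
$$|f_T(\mu)-\Delta_2|\le Bx(c_{\max})+\int_{c_1}^{c_{\max}}|x(z)-\mathbb 1\{z<v\}|\,dz.$$
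If $z<v$, each round not given to agent 1 loses at least $v-z$. If $z>v$, each round given to agent 1 loses $z-v$. So the integrand tends to zero for every $z\ne v$, and it is at most $\min\{1,\rho_T/|z-v|\}$. Its value at $c_{\max}$ is $x(c_{\max})$. Bounded convergence gives the first claim, and integration gives the second. □

Let $S$ and $F$ count the observed successes and failures of agent 2. With the bids fixed, the likelihood of a run depends on $\mu_2$ only through the factor $\mu_2^S(1-\mu_2)^F$. The next proof uses the sequential Cramér–Rao argument of Wolfowitz [18].

THEOREM 6. *Fix an admissible family and all parameters of the instance except $\mu_2$. Let $J$ be an open interval of values of $\mu_2$ for which the instance is regular. For every $\mu_2$ in a dense $G_\delta$ subset of $J$,*
$$\limsup_{T\to\infty}\ \mathrm{var}(\bar u_1)\,\mathbb E[N_2]\ge M^2\sigma^2.$$
*If, at such an instance, $\mathcal R_T\le(C^*+\Delta_2(\tau-1/d_2)+o(1))\ln T$ for some $\tau>0$, then*
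$$\limsup_{T\to\infty}\ (\ln T)\,\mathrm{var}(\bar u_1)\ge M^2\sigma^2/\tau.$$

PROOF. The derivative of the log-likelihood in $\mu_2$ is $Z=(S-\mu_2N_2)/\sigma^2$. It is a sum of martingale differences, so $\mathbb E[Z]=0$ and $\mathbb E[Z^2]=\mathbb E[N_2]/\sigma^2$. By the Cauchy–Schwarz inequality,
$$\Big(\frac{\partial f_T}{\partial\mu_2}\Big)^2=\mathrm{cov}(\bar u_1,Z)^2\le\frac{\mathrm{var}(\bar u_1)\,\mathbb E[N_2]}{\sigma^2}.$$

For a rational $q\in(0,1)$ and an integer $T_1$, consider the set of $\mu_2\in J$ at which the right side is at most $q^2M^2$ for all $T\ge T_1$. This set is closed in $J$, because the numerator is a polynomial in $\mu_2$.

If the set contained an interval, then $f_T$ would be $qM$-Lipschitz there for all large $T$. This contradicts Lemma 4, since $\Delta_2$ has slope $-M$ in $\mu_2$. So these countably many sets are nowhere dense, and Baire's theorem gives the first claim.

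For the second claim, apply (1) to every $j\ge3$. The regret bound then forces $\mathbb E[N_2]\le(\tau+o(1))\ln T$. □

Since $\mathrm{var}(\bar u_1)\le\frac1T\sum_t\mathrm{var}(u_{1,t})$, the bound also applies to the average of the per-round variances. It matches Theorems 1 and 3. The next result adapts the argument of [6] that exact payments require the center to learn the runner-up's quality.

THEOREM 7. *No admissible family makes truthful bidding maximize total utility for every table and every seed.*

PROOF. Suppose that one does. Fix a regular instance and put $v=c_1+\Delta_2$. For a given table and seed, let $\phi(z)=N_1/T$ when agent 1 bids $z$. Proposition 1 now applies to each table and seed. Hence, for every $z\in[c_1,c_{\max}]$,
$$(z-c_1)\phi(z)\le\bar u_1\le z-c_1+(B+c_{\max}-c_{\min})\phi(z).$$
Take $0<\theta<\min\{1-\mu_2,\Delta_2/M\}$, and obtain $\mu'$ by raising $\mu_2$ by $\theta$. Let $Q=\{\bar u_1>\Delta_2-M\theta/2\}$, with $\Delta_2$ computed under $\mu$.

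Under $\mu$, agent 1 is uniquely optimal at cost $z=v-M\theta/4$. So $\phi(z)\to1$ in probability, and the left inequality gives $\mathbb P_\mu(Q)\to1$.

Under $\mu'$, agent 1 is suboptimal at cost $z=v-3M\theta/4$. So $\mathbb E_{\mu'}[\phi(z)]=O(\Lambda/T)$. The right inequality and Markov's inequality give $\mathbb P_{\mu'}(Q)=O(\Lambda/T)$.

Proposition 3 now yields $\liminf\mathbb E_\mu[N_2]/\ln T\ge1/d(\mu_2,\mu_2+\theta)$. Letting $\theta\to0$ contradicts logarithmic regret. □

The last bound uses the fact that the mean of a bounded function of few observations is smooth in their parameter. A similar principle appears in work on Bernoulli factories [14].

THEOREM 8. *For $k\ge3$, every admissible family has worst-case regret $\Omega\big(T/(\ln T\ln\ln T)\big)$.*

PROOF. We may assume that $\rho_T\le1/2$. Fix an instance with $0<\Delta_2=\Delta_3$, $c_1+\Delta_2<c_{\max}$, and $\mu_{\min}<\mu_2<1$. For small $\theta>0$, obtain $\mu^\pm$ by replacing $\mu_2$ with $\mu_2\pm\theta$.

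The lead of agent 1 is $\Delta_2-M\theta$ under $\mu^+$. Under $\mu^-$ it remains $\Delta_2$, because of agent 3. By Lemma 4,
$$\Gamma:=2f_T(\mu)-f_T(\mu^+)-f_T(\mu^-)\ge M\theta-4C\rho_T\ln(1/\rho_T).$$

The likelihood ratios of $\mu^\pm$ to $\mu$ are $K_\pm=(1\pm\theta/\mu_2)^S(1\mp\theta/(1-\mu_2))^F$. Their product is at most 1, so
$$2-K_+-K_-\le2\big(1-\sqrt{K_+K_-}\big)\le2(1-K_+K_-)\le2\theta^2\Big(\frac S{\mu_2^2}+\frac F{(1-\mu_2)^2}\Big).$$
We have $0\le\bar u_1\le B$, $\mathbb E_\mu[S]=\mu_2\mathbb E_\mu[N_2]$, and $\mathbb E_\mu[F]=(1-\mu_2)\mathbb E_\mu[N_2]$. Therefore
$$\Gamma=\mathbb E_\mu[\bar u_1(2-K_+-K_-)]\le\frac{2B\theta^2\,\mathbb E_\mu[N_2]}{\sigma^2}=O(\theta^2\Lambda).$$
Choose $\theta=\theta_0/\Lambda$, with the constant $\theta_0$ so small that $\Gamma\le M\theta/2$. Then $\rho_T\ln(1/\rho_T)=\Omega(1/\Lambda)$, which gives $\rho_T=\Omega(1/(\Lambda\lambda))$. □

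Table 2 compares AVM with the two closest mechanisms.

| | TSM-R [8] | [3], tuned for logarithmic regret | AVM, $\beta=0$ |
|---|---|---|---|
| Bids used | Every round | Opening | Opening |
| EPIC | No | Yes | Yes, in every round |
| EPIR | Yes | Yes | Yes |
| Bounded prices | Yes | No | Yes |
| Variance in utility | At least $M^2/12$ on some instances | No vanishing bound | Tends to 0 uniformly, with the optimal constant on regular instances having $d_2<\infty$ |
| Regret on an instance | $O(\ln T)$ | $O(\ln T)$ | $(C^*+o(1))\ln T$ |
| Worst-case regret | Not analyzed in [8] | $\tilde O(\sqrt T)$ | $o(T/\sqrt{\ln T})$ |

Table 2: Guarantees of the three mechanisms

## 5. SUMMARY AND FUTURE WORK

We have shown that a MAB mechanism with logarithmic regret can have vanishing variance without assuming myopic agents. AVM is ex-post truthful and individually rational, uses bounded prices, and attains the Lai–Robbins constant. Its parameter $\beta$ traces the optimal trade-off between logarithmic regret and variance on regular instances. Averaging over the mechanism's coins is necessary for these guarantees, and so is nearly linear worst-case regret when $k\ge3$.

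Several questions remain open. Theorem 8 does not cover two agents, where $\tilde O(\sqrt T)$ worst-case regret may be compatible with the other properties. When runners-up are tied, Theorem 2 leaves a factor polynomial in $\ln\ln T$. It would also be useful to keep the exact constants without knowing $T$, and to design a correction that works at moderate horizons.
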